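\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\mR{{\mathbb R}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\q{{\bf q}}
\def\g{{\bf g}}
\def\e{{\bf e}}
\def\f{{\bf f}}
\def\w{{\bf w}}
\def\bb{{\bf b}}
\def\cc{{\bf c}}
\def\sign{{\rm sign}}
\def\KL{{\rm KL}}
\def\calg{c_{\rm alg}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Capacity of \emph{multilayer} treelike \emph{sign} perceptrons neural networks:\\ exact growth with depth and polynomial time achievability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

We study how many random labels a treelike committee machine (TCM) built from \emph{sign} perceptrons can store, and how many an efficient algorithm can make it store. For wide TCMs with $L$ hidden layers and Gaussian inputs, we prove that the capacity per weight is $(\kappa+o(1))2^L$ as $L\to\infty$. The constant $\kappa\in[2,6)$ is the value of an explicit control problem for a one-dimensional Brownian motion. We also prove that a \emph{polynomial time} algorithm attains this capacity, without a single misclassified sample. At every depth the algorithm reaches at least half of the capacity, and the fraction that it misses decays exponentially in $L$. With one hidden layer it succeeds up to $3.5$ labels per weight, against $2$ for a single perceptron. The results are unconditional. In particular, the ``no overlap gap'' type of property needed to match the algorithm with the upper bound is proved here.

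\vspace*{0.2in}\noindent{\bf Index Terms: Multi-layer neural networks; Capacity; Efficient algorithms; Stochastic control}.

\section{Introduction}

A single perceptron stores two random labels per weight, and linear programming finds the weights whenever they exist. Once perceptrons are assembled into a network, two questions arise. The first is how much more each weight can store. The second is whether any efficient procedure can collect the gain, since the output of a sign network is a piecewise constant function of its weights. We answer both questions, to leading order in the depth, for wide treelike committee machines.

\subsection{Treelike networks basics (model, formalism, prior work)}

Let $d\geq3$ be odd and let $L\geq1$ be the number of \emph{hidden} layers. Set $F_0=\sign$, with $\sign(0)=0$. For $\q\in\mR^{d^l}$, split into $d$ consecutive blocks $\q^{[i]}$ of equal length, set
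\[
F_l(\q)\triangleq\sign\Big(\sum_{i=1}^dF_{l-1}(\q^{[i]})\Big).
\]
The first hidden layer has $N\triangleq d^L$ neurons, which we call \emph{leaves}. An input $\x\in\mR^n$ is split into blocks $\x^{(1)},\dots,\x^{(N)}$ of length $\delta\triangleq n/N$, and leaf $j$ has a unit weight vector $\z^{(j)}\in\mR^\delta$. The network computes
\begin{equation}\label{eq:net}
\boxed{\quad\x\ \longmapsto\ F_L\big(\langle\x^{(1)},\z^{(1)}\rangle,\dots,\langle\x^{(N)},\z^{(N)}\rangle\big).\quad}
\end{equation}
For $L=1$ this is the TCM of Stojnic \cite{StoRDT,StoLift}. The multilayer case is one of the extensions proposed in the conclusion of \cite{StoLift}.

\medskip\noindent\textbf{Structural (network architecture) assumptions:} As in \cite{StoLift}, all thresholds are zero and all weights above the first layer equal one. There are therefore $n$ adjustable weights at every depth. Limits are taken in the order $n\to\infty$, then $d\to\infty$, and then, where indicated, $L\to\infty$.

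\medskip\noindent\textbf{Technical (data related) assumptions:} The $m=\lfloor\alpha n\rfloor$ inputs are the rows of a matrix $X$ of iid standard normals, whose column blocks are $X^{(j)}\in\mR^{m\times\delta}$. The labels lie in $\{-1,1\}$ and are independent of $X$. Since $F_L$ is odd, we multiply each input by its label and take all labels equal to $1$. The data set is \emph{memorized} if the output is $1$ on every row.

\medskip\noindent\textbf{Memory capacity:} We use two quantities.
\begin{itemize}
\item $c(L)$ is the infimum of all $\alpha$ such that, for every sufficiently large odd $d$, the probability that memorizing weights exist tends to $0$ as $n\to\infty$.
\item $\calg(L)$ is the supremum of all $\alpha$ such that, for every sufficiently large odd $d$, a randomized algorithm using a number of arithmetic operations polynomial in $n$ finds memorizing weights with probability tending to $1$.
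\end{itemize}
Clearly $\calg(L)\leq c(L)$, and the capacity defined through existence with high probability lies between the two.

\medskip\noindent\textbf{Relevant prior work:} The value $2$ for a single perceptron is classical \cite{Cover}.

\underline{\emph{Networks of perceptrons:}} Counting the sign patterns of the leaves bounds the capacity per weight by $O(\log N)$ \cite{MD}. For $L=1$, Random Duality Theory (RDT) gives a bound of order $\sqrt d$ \cite{StoRDT,StoLift}. Its partially lifted version gives $3.43$, $4.03$, $4.39$ for $d=3,5,7$ and grows like $\log d$ \cite{StoLift}. All of these are upper bounds, so they cannot certify that adding neurons helps. For fully connected threshold networks, capacities are determined up to constant or logarithmic factors in \cite{BV,Ver}.

\underline{\emph{Replica theory (statistical physics):}} The case $L=1$ was treated by the replica method in \cite{BHS,EKTVZ}, and a capacity of order $\sqrt{\log d}$ was predicted in \cite{MZ}. Wide TCMs with other activations are studied in \cite{ZP,StoWide,AMZ}. These works show that in the wide limit the activation enters through a Gaussian kernel, a fact that we also use. A rigorous free energy formula for the single spherical perceptron appears in \cite{OAI}.

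\underline{\emph{Practical achievability:}} Experiments with least action learning on sign TCMs show no substantial gain from increasing the width \cite{ZP}. Rigorous algorithms for related nonconvex problems descend from the work of Subag \cite{Sub} and Montanari \cite{Mon} on spin glasses. They cover the negative perceptron \cite{ES}, systems of Gaussian equations \cite{MS}, and projections of Gaussian data \cite{MZh,HSS}. In \cite{MZh,HSS} their performance is described by stochastic control, and \cite{HSS} proves optimality among Lipschitz algorithms. Brownian control problems also govern online algorithms \cite{FJLN,JL}. The statements in \cite{Mon,ES,MZh} that reach the actual or predicted optimum assume that there is no overlap gap. Numerical work indicates that this assumption fails in part of the phase diagram of the negative perceptron \cite{AMZ}. For recent proofs of such properties in the Sherrington--Kirkpatrick model, see \cite{Lop,Chen}.

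\medskip\noindent\textbf{Our contributions:} For $a\in[0,1)$ write $\tau\triangleq1-a$ and
\begin{equation}\label{eq:defs}
\sigma(a)\triangleq\sin\frac{\pi a}2,\qquad T_L\triangleq\underbrace{\sigma\circ\dots\circ\sigma}_{L},\qquad S_L(a)\triangleq2^{-L}\log\frac1{1-T_L(a)},\qquad s_L\triangleq S_L'.
\end{equation}
The functions $s_L$ decrease to a limit $s_\infty$ (Lemma \ref{lem:budget}). Let $B$ be a standard Brownian motion on $[0,1]$. A \emph{control} is a process $u$, progressively measurable for the filtration of $B$, with $\int_0^1(\mE u_a^2)^{1/2}da<\infty$. Its state is $Y^u_a\triangleq B_a+\int_0^au_x\,dx$. For $1\leq L\leq\infty$ set
\begin{equation}\label{eq:kappa}
\kappa_L\triangleq\sup\big\{\beta>0:\ \mbox{some control has } \beta\,\mE u_a^2\leq s_L(a)\mbox{ for a.e. }a\mbox{, and }Y_1^u\geq0\mbox{ a.s.}\big\},\qquad\kappa\triangleq\kappa_\infty.
\end{equation}

\begin{theorem}(Memory capacity and its polynomial time achievability)\label{thm:main}
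One has $6>\kappa_1\geq\kappa_2\geq\dots\to\kappa\geq2$. For every $L\geq1$,
\begin{equation}\label{eq:main}
\boxed{\quad\max\Big\{\frac12,\ 1-18\Big(\frac34\Big)^{L/2}\Big\}\,\kappa_L2^L\ \leq\ \calg(L)\ \leq\ c(L)\ \leq\ \kappa_L2^L.\quad}
\end{equation}
In particular,
\[
\lim_{L\to\infty}2^{-L}\calg(L)=\lim_{L\to\infty}2^{-L}c(L)=\kappa.
\]
Moreover, $\calg(1)\geq3.5$.
\end{theorem}

\underline{\emph{A summary of the consequences:}} \emph{\textbf{(i)}} Asymptotically, each additional layer of fixed majority gates doubles the number of labels that the same $n$ weights can store. \emph{\textbf{(ii)}} Asymptotically, the whole gain is available in polynomial time. \emph{\textbf{(iii)}} A wide 1-hidden layer TCM can be efficiently trained well beyond the single perceptron's capacity, and even beyond the upper bound of \cite{StoLift} for $d=3$. As a by-product, $c(1)<12$, so the growth predicted in \cite{MZ} does not persist for all $d$. Table \ref{tab:1} compares these results with the earlier ones.

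\begin{table}[h]
\caption{Labels per weight in wide sign TCMs}\label{tab:1}
\centering\smallskip
\begin{tabular}{llcc}
\hline\hline
\textbf{Type of result} & \textbf{Reference} & $L=1$ & large $L$\\
\hline\hline
upper bound (counting) & \cite{MD} & $O(\log d)$ & $O(L\log d)$\\
upper bound (lifted RDT) & \cite{StoLift} & $O(\log d)$ & --\\
upper bound & this paper & $2\kappa_1<12$ & $(\kappa+o(1))2^L$\\
polynomial time algorithm & this paper & $\max\{3.5,\kappa_1\}$ & $(\kappa-o(1))2^L$\\
\hline\hline
\end{tabular}
\end{table}

The proof reveals the weights from coarse to fine scales. Along the way, the vote at the output on a typical sample behaves like a Brownian motion with a drift. Any memorizing weights obey a \emph{cumulative} bound on the squared drift. An algorithm can produce drifts that obey nearly the same bound \emph{at each instant}. The same distinction separates the maximum from the algorithmic threshold in the continuous random energy model \cite{ABM}. The central step of this paper shows that, for committee machines, the two kinds of constraint give the same threshold.

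\section{Asymptotic analysis of wide trees}\label{sec:wide}

Throughout, $|\cdot|$ is the Euclidean norm, $x_-=\max(-x,0)$, and $\Phi$ is the standard normal distribution function. The symbols $g$ and $\g$ denote a standard normal scalar and vector. The function $T_L$ is an increasing concave bijection of $[0,1]$, and we write $\xi\triangleq T_L^{-1}$.

We call the $d$ subtrees that feed the output \emph{branches}. Set
\[
\varphi\triangleq F_{L-1},\qquad h(\q)\triangleq\frac1{\sqrt d}\sum_{i=1}^d\varphi(\q^{[i]}),\qquad\varphi_t(\q)\triangleq\mE\varphi(\q+\sqrt{1-t}\,\g),\qquad\xi_d(t)\triangleq\mE\varphi_t(\sqrt t\,\g)^2,
\]
and define $h_t$ from $h$ in the same way. Thus $F_L=\sign(h)$.

\begin{lemma}(Kernel of a branch)\label{lem:kernel}
One has $\xi_d\geq\xi$. As $d\to\infty$, $\xi_d\to\xi$ on $[0,1]$ and $\xi_d'\to\xi'$ on $[0,1)$. Also, $|\nabla\varphi_t|\leq(1-t)^{-1/2}$. If $W$ is a standard Brownian motion in $\mR^{N/d}$, then $\varphi_t(W_t)$ and, for $t<1$, $\nabla\varphi_t(W_t)$ are martingales with second moments $\xi_d(t)$ and $\xi_d'(t)$.
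\end{lemma}
\begin{proof}
The number $\xi_d(t)$ is the correlation of $\varphi$ at two $t$-correlated Gaussian vectors. The sign function turns correlation $t$ into $\frac2\pi\arcsin t=\sigma^{-1}(t)$. A majority of $d$ unbiased bits turns correlation $t\in[0,1]$ into a number that is at least $\sigma^{-1}(t)$ and converges to it \cite[Section 5.2]{OD}. Composing these monotone maps gives $\xi_d\geq\xi$ and $\xi_d\to\xi$. By the Hermite expansion, $\xi_d$ is a power series with nonnegative coefficients of sum one, so the derivatives converge too. The gradient bound follows from $\nabla\varphi_t(\q)=(1-t)^{-1/2}\mE[\g\,\varphi(\q+\sqrt{1-t}\,\g)]$. The last assertion follows from the heat equation and It\^o's isometry.
\end{proof}

Given a grid $0=a_0<a_1<\dots<a_{J+1}=1$ and vectors $Z_1,\dots,Z_{J+1}\in\mR^N$, we write
\begin{equation}\label{eq:grid}
t_k\triangleq T_L(a_k),\qquad c_k\triangleq\sqrt{t_k-t_{k-1}},\qquad Q_k\triangleq\sum_{l\leq k}c_lZ_l,\qquad V_k\triangleq h_{t_k}(Q_k).
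\end{equation}
Let $\gamma$ be the law under which the $Z_k$ are iid standard normal. Under $\gamma$, Lemma \ref{lem:kernel} and the central limit theorem give, for fixed $a_1,\dots,a_K$,
\begin{equation}\label{eq:clt}
(V_1,\dots,V_K)\ \Longrightarrow\ (B_{a_1},\dots,B_{a_K})\qquad(d\to\infty).
\end{equation}

\begin{lemma}(Properties of the budget)\label{lem:budget}
For $1\leq L<\infty$ one has $s_{L+1}\leq s_L$ and
\begin{equation}\label{eq:budget}
\tau s_L(a)\leq1-\frac{\tau^2}5,\qquad\tau^2s_L'(a)\geq1+\frac{\tau^2}5.
\end{equation}
Moreover, $s_L(a)\geq a$ for all $a$, and $\tau s_L(a)\geq0.78$ for $a\geq\frac12$.
\end{lemma}
\begin{proof}
Set
\[
\chi(\tau)\triangleq1-\sigma(1-\tau)=2\sin^2\frac{\pi\tau}4,\qquad\omega(\tau)\triangleq-\log\frac{\sin(\pi\tau/4)}{\pi\tau/4}=-\sum_{k\geq1}\log\Big(1-\frac{\tau^2}{16k^2}\Big).
\]
Both functions are increasing and convex on $[0,1]$. The series gives $\omega'(0)=0$ and $\omega''\geq\pi^2/48>1/5$. Iterating the identity $-\frac12\log\chi(\tau)=-\log\tau+\omega(\tau)-\omega(1)$ yields
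\[
S_L(a)=-\log\tau+\Omega_L(\tau)-\Omega_L(1),\qquad\Omega_L\triangleq\sum_{l=0}^{L-1}2^{-l}\,\omega\circ\chi^{\circ l}.
\]
Hence $s_L=\tau^{-1}-\Omega_L'(\tau)$ and $s_L'=\tau^{-2}+\Omega_L''(\tau)$. Every summand of $\Omega_L$ is nonnegative, increasing and convex. This gives the monotonicity in $L$, and keeping only the first summand gives (\ref{eq:budget}). Since $s_L(0)\geq0$, we have $\Omega_L'\leq\Omega_L'(1)\leq1$, so $s_L\geq a/\tau\geq a$. Finally, for $\tau\leq\frac12$, convexity gives $\Omega_L'(\tau)\leq2\Omega_L(1)\leq2\log(\pi^2/8)<0.43$.
\end{proof}

\begin{lemma}(The control problem)\label{lem:control}
(i) Let $L\leq\infty$ and $\beta>0$. Suppose that controls $u^{(i)}$ satisfy $\beta\mE(u_a^{(i)})^2\leq b_i(a)$, that $\int_0^1(\sqrt{b_i}-\sqrt{s_L})_+\to0$, and that $\mE(Y_1^{u^{(i)}})_-^2\to0$. Then $\beta\leq\kappa_L$.

(ii) One has $6>\kappa_1\geq\kappa_2\geq\dots\to\kappa\geq2$.
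\end{lemma}
\begin{proof}
(i) Multiplying $u^{(i)}$ by $\min\{1,\sqrt{s_L/b_i}\}$ enforces the budget $s_L$ and changes $Y_1$ by $o(1)$ in mean square. The controls that obey this budget form a bounded closed convex set for the Hilbert norm $(\int_0^1\sqrt\tau\,\mE u_a^2\,da)^{1/2}$. By Cauchy--Schwarz, the convex function $u\mapsto\mE(Y_1^u)_-^2$ is continuous in this norm. It therefore attains its infimum, which is zero.

(ii) Monotonicity follows from Lemma \ref{lem:budget}, and convergence follows from (i) with $b_i=s_i$.

For the upper bound let $M_a\triangleq\mE[(B_1)_-\mid B_a]$. The Hermite expansion writes $\mE M_a^2$ as a power series in $a$ with nonnegative coefficients of sum $\frac12$. The first two are $\frac1{2\pi}$ and $\frac14$, so $\mE M_a^2\leq\frac1{2\pi}+\frac a4+(\frac14-\frac1{2\pi})a^2$. For a control as in (\ref{eq:kappa}),
\[
0\leq\mE M_1Y_1^u=-\frac12+\int_0^1\mE M_au_a\,da\leq-\frac12+\int_0^1\Big(\frac{\mE M_a^2}{\beta\tau}\Big)^{1/2}da.
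\]
By Cauchy--Schwarz, $\beta\leq8\int_0^1\tau^{-1/2}\mE M_a^2\,da\leq\frac{24}5+\frac{56}{15\pi}<6$.

For the lower bound we steer to $Y_1=(B_1+2)^2/6$. Let $R_a\triangleq((B_a+2)^2+\tau)/6-Y_a^u$, so that $R_0=\frac56$ and $dR_a=\frac13(B_a-1)dB_a-u_a\,da$. On $[0,\frac12]$ use a deterministic control with integral $p$, and choose $v$ with $\mE R_{1/2}^2=(\frac56-p)^2+\frac5{72}\leq\frac v2$. On $[\frac12,1)$ use $u_a=\frac{v+(1+a)/9}{2v\tau}R_a$. Then $\mE R_a^2$ solves a linear differential equation of which $v\tau$ is also a solution, so $\mE R_a^2\leq v\tau$. Hence $R_1=0$, and we have shown
\begin{equation}\label{eq:explicit}
\Big(\frac56-p\Big)^2+\frac5{72}\leq\frac v2\quad\Longrightarrow\quad Y_1^u\geq0\ \mbox{ and }\ \tau\,\mE u_a^2\leq\frac{(v+(1+a)/9)^2}{4v}\ \mbox{ for }a\geq\frac12.
\end{equation}
Take $u_a=\sqrt{a/2}$ on $[0,\frac12]$, so that $p=\frac16$, and take $v=\frac{37}{36}$. The last bound in (\ref{eq:explicit}) is then below $0.39$. By Lemma \ref{lem:budget}, $2\mE u_a^2\leq s_\infty(a)$ for all $a$.
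\end{proof}

\section{Upper-bounding the capacity}\label{sec:upper}

The argument has three steps.
\begin{center}
\fbox{\begin{tabular}{l}
1) \emph{Deriving cumulative entropy constraints from memorization}\\
2) \emph{Determining the shape of the cheapest drift that obeys them}\\
3) \emph{Showing that this drift obeys the budget at each instant}
\end{tabular}}
\end{center}
We use the standard properties of the relative entropy $\KL$: convexity, the chain rule, data processing, joint lower semicontinuity, and superadditivity against a product measure. We also use the entropy inequality $\mE_Pf\leq\KL(P\|P')+\log\mE_{P'}e^f$.

In this section $L<\infty$ is fixed, $K\geq1$, $\epsilon\triangleq1/(K+1)$, and $a_k\triangleq k\epsilon$ for $0\leq k\leq K$. For a law $\nu$ of $(y_1,\dots,y_K)\in\mR^K$, let $H_k(\nu)$ be the relative entropy of its first $k$ coordinates with respect to the law of $(B_{a_1},\dots,B_{a_k})$.

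\step{1}{Entropy constraints} The following lemma chains information bounds across scales, in the spirit of \cite{AAV}.

\begin{lemma}(Necessary condition for memorization)\label{lem:entropy}
Let $\beta\geq1$ and $\alpha\triangleq2^L\beta<c(L)$. For every $K$ there is a law $\nu$ such that
\begin{equation}\label{eq:cum}
2\beta H_k(\nu)\leq S_L(a_k),\qquad1\leq k\leq K,
\end{equation}
and $\mE_\nu(y_K)_-^2\leq C\epsilon\log(1/\epsilon)$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
There are arbitrarily large $d$ for which, along a subsequence of $n$, memorization is possible with probability at least some $p_d>0$. Fix such a $d$. Extend the grid by $a_{K+i}=1-2^{-i}\epsilon$ up to the first index $J\geq K$ with $1-a_J\leq N^{-5}$, and put $a_{J+1}=1$. We use the notation (\ref{eq:grid}). Note that $J=O(\log d)$ and $1-t_J\leq N^{-5}$.

\underline{\textbf{\emph{(i)}} Revealing the weights gradually:} Condition $X$ on memorization being possible, and select memorizing weights measurably. Let $\cc=(c_1,\dots,c_{J+1})^T$, which is a unit vector. With independent matrices $\Gamma^{(j)}\in\mR^{\delta\times(J+1)}$ of iid $\mathcal N(0,1/\delta)$ entries, set
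\[
E^{(j)}\triangleq\z^{(j)}\cc^T+\Gamma^{(j)}(I-\cc\cc^T).
\]
Then $E^{(j)}\cc=\z^{(j)}$, and $(E^{(j)})^TE^{(j)}\to I$ in probability as $n\to\infty$.

Given $X$, the first $k$ columns of $E^{(j)}$ have independent Gaussian rows, with means $\z_i^{(j)}\cc_{\leq k}$ and covariance $(I-\cc_{\leq k}\cc_{\leq k}^T)/\delta$. Since $|\cc_{\leq k}|^2=t_k$, their relative entropy with respect to iid $\mathcal N(0,1/\delta)$ entries is
\[
\frac12\sum_{i=1}^\delta\big(\delta(\z_i^{(j)})^2t_k-t_k-\log(1-t_k)\big)=\frac\delta2\log\frac1{1-t_k}.
\]
Let $E_{\leq k}$ collect these columns for all leaves, and let $\gamma_n$ be the standard normal law on $\mR^n$. Applying the chain rule to $(X,E_{\leq k})$ in both orders gives
\[
\mE\,\KL\big({\rm Law}(X\mid E_{\leq k})\,\|\,\gamma_n^{\otimes m}\big)\leq\log\frac1{p_d}+\frac n2\log\frac1{1-t_k}.
\]
Let $\x$ be a uniformly chosen row of $X$. By superadditivity and convexity, the relative entropy of ${\rm Law}(\x,E_{\leq k})$ with respect to $\gamma_n\otimes{\rm Law}(E_{\leq k})$ is at most $1/m$ times the right side.

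Put $Z_k^{(j)}\triangleq\langle\x^{(j)},E^{(j)}_{:,k}\rangle$. Under the product law, $(Z_1,\dots,Z_k)$ converges to a standard normal array. Under the true law, $\mE(Z_k^{(j)})^2\leq\mE\|X^{(j)}\|_{\rm op}^2/m\leq4+o(1)$. Also, $Q_{J+1}$ is the vector of leaf preactivations of $\x$, so $h(Q_{J+1})>0$. A subsequential limit in $n$ therefore gives a law $\mQ$ of $(Z_1,\dots,Z_{J+1})$ such that
\begin{equation}\label{eq:KL}
\KL(\mQ_{\leq k}\|\gamma_{\leq k})\leq\frac1{2\alpha}\log\frac1{1-t_k}=\frac{S_L(a_k)}{2\beta}\leq\frac12\log\frac1{1-a_k},\qquad k\leq J.
\end{equation}
Moreover, $\mE_\mQ|Z_{J+1}|^2\leq4N$, and $Q_{J+1}$ lies $\mQ$-a.s. in the closure of $\{h>0\}$.

\underline{\textbf{\emph{(ii)}} Handling the finest scale:} Let $\mathcal M$ be the number of coordinates of $Q_J$ in $[-1/N,1/N]$. Under $\gamma$ it is binomial with mean at most one. The entropy inequality and (\ref{eq:KL}) give $\mE_\mQ\mathcal M=O(\log d)$.

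On the open ball of radius $1/N$ around $Q_J$, only these coordinates can change sign, so $h$ oscillates there by at most $2\mathcal M/\sqrt d$. By Markov's inequality, $Q_{J+1}$ lies outside this ball with probability at most $4N^{-2}$. The Gaussian average that defines $V_J$ puts mass at most $N^{-2}$ outside it. Since $|h|\leq\sqrt d$,
\[
\mE_\mQ(V_J)_-\leq\frac{2\,\mE_\mQ\mathcal M}{\sqrt d}+\frac{5\sqrt d}{N^2}=O\Big(\frac{\log d}{\sqrt d}\Big).
\]

\underline{\textbf{\emph{(iii)}} Handling the intermediate scales:} Let $K<k\leq J$. Under $\gamma$, $V_k-V_{k-1}$ is a sum of $d$ iid centered variables bounded by $2/\sqrt d$. Its variance is at most $1-\xi_d(t_{k-1})\leq1-a_{k-1}$. Define $\mathcal E_k\geq0$ by
\[
|V_k-V_{k-1}|=\sqrt{2(1-a_{k-1})\mathcal E_k}+\mathcal E_k/\sqrt d.
\]
Bernstein's inequality gives $\gamma(\mathcal E_k>x)\leq2e^{-x}$, so $\mE_\gamma e^{\mathcal E_k/2}\leq3$. By (\ref{eq:KL}), $\mE_\mQ\mathcal E_k\leq3+\log\frac1{1-a_k}$. Summing over $k$ and using (ii), we obtain $(V_K)_-\leq A_1+A_2$ for nonnegative variables with
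\[
(\mE_\mQ A_1^2)^{1/2}\leq\sum_{i\geq1}\sqrt{2^{2-i}\epsilon\,(3+\log(2^i/\epsilon))}\leq\sqrt{C\epsilon\log(1/\epsilon)},\qquad\mE_\mQ A_2=O\Big(\frac{\log^2d}{\sqrt d}\Big).
\]
Now let $d\to\infty$. By (\ref{eq:clt}) and (\ref{eq:KL}), the $\mQ$-laws of $(V_1,\dots,V_K)$ are tight. Lower semicontinuity and Fatou's lemma show that any limit point $\nu$ has both required properties.
\end{proof}

\step{2}{Shape of the cheapest drift} Given $\theta_1,\dots,\theta_K\in(0,1]$, define backwards in time
\begin{equation}\label{eq:psi}
\psi(a_K,x)\triangleq\Phi(x/\sqrt\epsilon),\qquad\psi(a,x)\triangleq\mE\big[\psi(a_k,x+\sqrt{a_k-a}\,g)^{\theta_k}\big]\quad\mbox{for }a\in[a_{k-1},a_k).
\end{equation}
Set $U\triangleq\partial_x\log\psi$. This is a Parisi type recursion, and $U$ is its optimal drift (compare \cite{AC}). Each $\psi(a,\cdot)$ is smooth, has a positive derivative, and is log-concave by Pr\'ekopa's theorem. Thus $U>0\geq U_x$.

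We use the variation diminishing property of the Gaussian kernel \cite[Chapter 5]{Kar}. It states that convolving a bounded continuous function with a Gaussian density does not increase its number of sign changes, and that the signs keep their order if this number is finite and unchanged. In particular, convolution cannot create the sign pattern $-,+,-$.

\begin{lemma}(Slope bound)\label{lem:slope}
For all $a\leq a_K$ and all $x$, the quantities $v\triangleq\sqrt\tau\,U$ and $w\triangleq-\tau U_x$ satisfy
\[
0\leq w\leq1,\qquad w^2\leq c_*v,\qquad\mbox{where }c_*\triangleq\sqrt{8/27}.
\]
\end{lemma}
\begin{proof}
Let $r\triangleq\Phi'/\Phi$, a decreasing bijection from $\mR$ to $(0,\infty)$, and let $\ell(z)\triangleq z+r(z)$. Then $r'=-r\ell$. The functions $\ell$ and $\ell'=1-r\ell$ are positive, because they are the mean and the variance of $\mathcal N(z,1)$ conditioned to be positive. Define $\zeta(x)$ by $\sqrt\tau\,U=r(\zeta)$. We claim that
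\begin{equation}\label{eq:slope}
-\sqrt\tau\,U_x/U\leq\ell(\zeta).
\end{equation}

Since $-U_x/U=\ell(\zeta)\zeta'$, the claim says that $x-\sqrt\tau\zeta(x)$ is nondecreasing. The derivative of the ratio $\psi(a,x)/\Phi((x-b)/\sqrt\tau)$ has the sign of $x-\sqrt\tau\zeta(x)-b$. Hence (\ref{eq:slope}) holds if and only if this ratio is quasi-convex for every $b$. Equivalently, for all $b\in\mR$ and $A>0$, the function
\begin{equation}\label{eq:pattern}
x\mapsto\psi(a,x)-A\,\Phi((x-b)/\sqrt\tau)
\end{equation}
does not take the signs $-,+,-$ at three increasing points.

We now follow the recursion (\ref{eq:psi}). At $a=a_K$, (\ref{eq:slope}) is an equality. Raising $\psi$ to a power $\theta_k\leq1$ leaves $U_x/U$ unchanged and does not decrease $\zeta$, so it preserves (\ref{eq:slope}). The convolution from $a_k$ to $a$ maps $\Phi((x-b)/\sqrt{1-a_k})$ to $\Phi((x-b)/\sqrt{1-a})$, so it preserves the property of (\ref{eq:pattern}). This proves the claim.

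Consequently $w\leq r(\zeta)\ell(\zeta)\leq1$ and $w^2\leq v\sup r\ell^2$. The function $r\ell^2$ vanishes at $\pm\infty$, and at a critical point $r\ell=1-\ell^2/2$. Its maximum is therefore at most $\max_{\ell>0}(\ell-\ell^3/2)=c_*$.
\end{proof}

In particular $U$ is Lipschitz in $x$, so
\begin{equation}\label{eq:sde}
dY_a=U(a,Y_a)\,da+dB_a,\qquad Y_0=0,
\end{equation}
has a strong solution on $[0,a_K]$. The next lemma plays the role of a no overlap gap property. The Brownian bridge representation in its proof is also used in \cite{Lop,Chen}.

\begin{lemma}(The budget cannot be crossed upwards)\label{lem:cross}
Let $0<\beta\leq6$ and $0<a<a_K$. Then
\[
\beta\,\mE U(a,Y_a)^2=s_L(a)\quad\Longrightarrow\quad\beta\,\mE U_x(a,Y_a)^2<s_L'(a).
\]
\end{lemma}
\begin{proof}
Evaluate $v$ and $w$ at $(a,Y_a)$.

\underline{\textbf{\emph{(i)}} A variance bound:} By Girsanov's theorem, the law of $Y$ on $[0,a]$ has density
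\begin{equation}\label{eq:density}
\frac{\psi(a,B_a)}{\psi(0,0)}\prod_{k\geq1:\ a_k\leq a}\psi(a_k,B_{a_k})^{\theta_k-1}
\end{equation}
with respect to Wiener measure. Given $B_a=x$, each $B_{a_k}$ is $xa_k/a$ plus a bridge whose law does not depend on $x$. Each factor of the product is then log-convex in $x$, and averages of log-convex functions are log-convex. The density $p$ of $Y_a$ is thus $\psi(a,x)e^{-x^2/2a}$ times a log-convex function, and
\[
-(\log p)''\leq\frac1a-U_x.
\]
Differentiating the bridge average expresses $p'/p$ and $p''/p$ as conditional expectations of polynomially bounded functions of $Y_a$ and the $Y_{a_k}$. They have all moments, which justifies integration by parts. We get $\mE(p'/p)=0$, $\mE(p'/p)^2=-\mE(\log p)''$ and $-\mE U_x=\mE[Up'/p]$. By Cauchy--Schwarz, $(\mE U_x)^2\leq{\rm Var}(U)\,(1/a-\mE U_x)$, that is,
\begin{equation}\label{eq:CR}
{\rm Var}(v)\geq\frac{(\mE w)^2}{\tau/a+\mE w}.
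\end{equation}

\underline{\textbf{\emph{(ii)}} Reaching a contradiction:} Suppose that the implication fails. Put $q\triangleq\mE w^2$ and $P_\pm\triangleq1\pm\tau^2/5$. By (\ref{eq:budget}),
\[
q\geq\frac{P_+}6,\qquad\frac{\mE v^2}q\leq\frac{P_-}{P_+}\leq1.
\]
Lemma \ref{lem:slope} gives $\mE v\geq q/c_*$. Together with H\"older's inequality it also gives
\[
q^3\leq(\mE w)^2\,\mE w^4\leq c_*^2(\mE w)^2\,\mE v^2\leq c_*^2(\mE w)^2q,
\]
so $\mE w\geq q/c_*$. The right side of (\ref{eq:CR}) increases with $\mE w$. Using $\mE v^2=(\mE v)^2+{\rm Var}(v)$, we find
\[
\frac{P_-}{P_+}\geq\frac{\mE v^2}q\geq\frac q{c_*^2}\Big(1+\frac1{\tau/a+q/c_*}\Big).
\]
The last expression increases with $q$, so we may replace $q$ by $P_+/6$. Since $P_+/(6c_*)<\frac25$ and $(\tau/a+\frac25)^{-1}\geq a+\frac35a^2$, this yields $16P_-\geq9P_+^2(1+a+\frac35a^2)$. On the other hand, for $a\in[0,1]$,
\begin{align*}
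25\Big(9P_+^2\big(1+a+\tfrac35a^2\big)-16P_-\Big)&=4-52a+202.4a^2-21.6a^3+59.4a^4-12.6a^5+5.4a^6\\
&\geq4-52a+180a^2>0,
\end{align*}
because $52^2<16\cdot180$. This is a contradiction.
\end{proof}

\step{3}{From cumulative to instantaneous constraints}

\begin{theorem}(Memory capacity upper bound; general $L$)\label{thm:upper}
For every $L\geq1$, $c(L)\leq\kappa_L2^L$.
\end{theorem}
\begin{proof}
Suppose otherwise. By Lemma \ref{lem:control}(ii), there is $\beta\in(\kappa_L,6)$ with $2^L\beta<c(L)$, and $\beta>2$. Consider the convex program
\begin{equation}\label{eq:program}
\min_\nu\ H_K(\nu)-\mE_\nu\log\Phi(y_K/\sqrt\epsilon)\qquad\mbox{subject to (\ref{eq:cum}).}
\end{equation}
The feasible set is weakly compact and the objective is lower semicontinuous, so a minimizer $\nu^*$ exists. We have $x_-^2/2\leq-\log\Phi(x)\leq C(1+x_-^2)$. Comparison with the law from Lemma \ref{lem:entropy} therefore gives
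\begin{equation}\label{eq:terminal}
\mE_{\nu^*}(y_K)_-^2\leq C'\epsilon\log(1/\epsilon).
\end{equation}

\underline{\textbf{\emph{(i)}} Identifying the minimizer:} The Brownian law is strictly feasible. Hence there are multipliers $\mu_k\geq0$, vanishing at the slack constraints, such that $\nu^*$ minimizes the objective plus $\sum_k\mu_kH_k$ over all laws with $H_K<\infty$. Put
\[
\lambda_k\triangleq1+\sum_{i\geq k}\mu_i,\qquad\lambda_{K+1}\triangleq1,\qquad\theta_k\triangleq\lambda_{k+1}/\lambda_k\in(0,1].
\]
Define $\psi$ by (\ref{eq:psi}). Let $\pi_k(x,\cdot)$ be the law with density $\psi(a_k,\cdot)^{\theta_k}/\psi(a_{k-1},x)$ relative to $\mathcal N(x,\epsilon)$. With $H_0=y_0=0$, the chain rule and telescoping give
\begin{multline*}
\sum_{k=1}^K\lambda_k(H_k-H_{k-1})-\mE_\nu\log\psi(a_K,y_K)\\
=-\lambda_1\log\psi(0,0)+\sum_{k=1}^K\lambda_k\,\mE_\nu\KL\big({\rm Law}(y_k\mid y_1,\dots,y_{k-1})\,\|\,\pi_k(y_{k-1},\cdot)\big).
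\end{multline*}
The left side is the penalized objective. So $\nu^*$ is the Markov chain with kernels $\pi_k$, which is the law of $(Y_{a_k})_k$ for the diffusion (\ref{eq:sde}). At $a=a_k$ the density (\ref{eq:density}) depends only on grid values, and consequently
\[
2\beta H_k(\nu^*)=\int_0^{a_k}e(a)\,da,\qquad e(a)\triangleq\beta\,\mE U(a,Y_a)^2.
\]

\underline{\textbf{\emph{(ii)}} Bounding its drift:} Call $k<K$ \emph{active} if $k=0$ or $\theta_k<1$. Let $k$ be active, and let $k'$ be the next active index, or $K$ if there is none. On $(a_k,a_{k'})$, $\psi$ solves the backward heat equation. Hence $dU(a,Y_a)=U_x\,dB_a$ and $e'=\beta\mE U_x^2\geq0$. By Lemma \ref{lem:cross}, $e-s_L$ has a strictly negative derivative at each of its zeros in this interval.

Constraint $k$ is tight (trivially so if $k=0$) and constraint $k+1$ holds. Thus $\int_{a_k}^{a_{k+1}}(e-s_L)\leq0$, and $e(b)\leq s_L(b)$ for some $b\in(a_k,a_{k+1})$. It follows that $e\leq s_L$ on $[b,a_{k'})$, while $e\leq e(b)\leq s_L(b)$ on $[a_k,b]$. Since $s_L$ is increasing,
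\[
e(a)\leq s_L(a_{i+1})\qquad\mbox{for all }a\in[a_i,a_{i+1})\mbox{ and all }i<K.
\]

Use the control $u_a=U(a,Y_a)$ before time $a_K$, and $u_a=0$ afterwards. Then
\[
\int_0^{a_K}(\sqrt e-\sqrt{s_L})_+\leq\epsilon\sqrt{s_L(a_K)}\leq\sqrt\epsilon,
\]
and (\ref{eq:terminal}) shows that $\mE(Y_1^u)_-^2\to0$ as $K\to\infty$. Lemma \ref{lem:control}(i) gives $\beta\leq\kappa_L$, a contradiction.
\end{proof}

\section{Polynomial time memorization}\label{sec:alg}

\begin{theorem}(Memory capacity algorithmic lower bound; general $L$)\label{thm:alg}
Suppose that a control $u$ has $Y_1^u\geq0$ a.s. and that, for some $\alpha_*>0$,
\begin{equation}\label{eq:A}
\boxed{\quad\alpha_*\int_0^a\frac{\mE u_x^2}{T_L'(x)}\,dx\ \leq\ \frac1{T_L'(a)}\qquad\mbox{for all }a<1.\quad}
\end{equation}
Then $\calg(L)\geq\alpha_*$.
\end{theorem}

For fixed $\alpha$, $L$ and $d$, the algorithm uses $O(n^3)$ arithmetic operations and $O(n)$ evaluations of functions that do not depend on $n$. These functions are built from Gaussian integrals of fixed dimension, and accuracy $o(1)$ suffices. The construction has four steps.
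\begin{center}
\fbox{\begin{tabular}{ll}
1) \emph{Steering the preactivations} & 2) \emph{Following the control}\\
3) \emph{Making errors polynomially rare in $d$} & 4) \emph{Removing the remaining errors}
\end{tabular}}
\end{center}

\step{1}{Steering the preactivations} A \emph{scheme} is a finite recursion in $\mR^N$ of the form
\[
Z_k=G_k+f_k(Z_1,\dots,Z_{k-1}),\qquad1\leq k\leq K,
\]
where the $G_k$ are iid standard normal vectors and the $f_k$ are bounded and almost everywhere continuous. Its \emph{cost} is the largest eigenvalue of the $K\times K$ matrix $(\mE f_k^{(j)}f_l^{(j)})_{k,l}$, maximized over the leaves $j$. The following lemma is a form of incremental message passing \cite{Mon,MZh}. We prove it directly by Gaussian conditioning, as in \cite{Bol}.

\begin{lemma}(Realizing a scheme)\label{lem:steer}
Let $X^{(1)},\dots,X^{(N)}\in\mR^{m\times\delta_0}$ be independent standard normal matrices, with $\delta_0/m\to\rho$. Fix a scheme of cost less than $\rho$. With $O(m^2)$ operations and $O(m)$ evaluations of the $f_k$, one can compute vectors $\e_k^{(j)}\in\mR^{\delta_0}$ with the following property. The arrays $\hat Z(\mu)\triangleq((X^{(j)}\e_k^{(j)})_\mu)_{j,k}$, $\mu\leq m$, can be coupled with iid copies $Z(\mu)$ of the scheme so that $\frac1m\sum_\mu|\hat Z(\mu)-Z(\mu)|^2\to0$ in probability.
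\end{lemma}
\begin{proof}
Append $K$ fresh Gaussian rows to each $X^{(j)}$ and call the result $\tilde X$, dropping the index $j$. Suppose that $k-1$ rounds have been completed at all leaves. Let $\hat\f_k\in\mR^m$ have entries $f_k^{(j)}(\hat Z_1(\mu),\dots,\hat Z_{k-1}(\mu))$. The scheme has a density, and $f_k$ is bounded and a.e. continuous. By induction, $\hat\f_k$ is therefore within $o_\mP(\sqrt m)$ of its counterpart computed from the $Z(\mu)$.

By the law of large numbers, $\delta_0I-(\langle\hat\f_i,\hat\f_l\rangle)_{i,l\leq k}$ is positive definite with high probability. Write its Cholesky factorization as $C^TC$, with $C$ upper triangular. The columns found in earlier rounds do not change. Append the $k$-th column of $C$, padded with zeros, to $\hat\f_k$. This produces $\tilde\f_k\in\mR^{m+K}$ of squared norm $\delta_0$, orthogonal to $\tilde\f_1,\dots,\tilde\f_{k-1}$. On the exceptional event, take any vector with these two properties. Set
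\[
\e_k\triangleq\delta_0^{-1}\Pi\,\tilde X^T\tilde\f_k,
\]
where $\Pi$ projects onto the orthogonal complement of $\e_1,\dots,\e_{k-1}$.

The matrices are accessed only through products with adaptively chosen vectors. Given the earlier products, their restrictions to the orthogonal complements of the left and right query vectors are independent standard normal matrices. Hence $\delta_0|\e_k|^2$ is chi-square with $\delta_0-k+1$ degrees of freedom, and $|\e_k|\to1$. For $l<k$ we have $\tilde X^T\tilde\f_l\in{\rm span}(\e_1,\dots,\e_l)$, so $\langle\tilde\f_l,\tilde X\e_k\rangle=0$. Also $\langle\tilde\f_k,\tilde X\e_k\rangle=\delta_0|\e_k|^2$. Therefore
\[
\tilde X\e_k=|\e_k|^2\,\tilde\f_k+|\e_k|\,\Pi'\g_k,
\]
where $\Pi'$ projects onto the orthogonal complement of $\tilde\f_1,\dots,\tilde\f_k$, and $\g_k$ is standard normal, independently of the past and across leaves. Thus $\tilde X\e_k$ is within $o_\mP(\sqrt m)$ of $\tilde\f_k+\g_k$. Using the first $m$ entries of the $\g_k$ as the variables $G_k(\mu)$ completes the induction.
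\end{proof}

The weights of a leaf will be a linear combination of its vectors $\e_k$. It remains to design the scheme, which is a problem about a single sample.

\step{2}{Following the control} This step uses only $d_0$ of the branches, where $d/2\leq d_0\leq d$. They have $N_0=d_0N/d$ leaves. Within this step, $h$ denotes $d_0^{-1/2}\sum_{i\leq d_0}\varphi(\q^{[i]})$.

\begin{lemma}(Memorizing most of the samples)\label{lem:follow}
Assume the hypothesis of Theorem \ref{thm:alg} and let $0<\alpha_1<\alpha_*$. There is $\Delta>0$ such that the following holds for every $\epsilon>0$ and all large $d$. Some scheme on $\mR^{N_0}$ of cost less than $1/(\alpha_1N_0)$ has a linear combination $Q=\sum_kc_kZ_k$ with
\[
\mP(h(Q)<\Delta)\leq\epsilon,\qquad\mE e^{-2h(Q)}\leq8.
\]
The density of $Q$ with respect to the standard normal law has a second moment bounded uniformly in $d$.
\end{lemma}
\begin{proof}
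\underline{\textbf{\emph{(i)}} Discretizing:} Replace $u$ by $u_++2\Delta$, so that $Y_1^u\geq2\Delta$. Since $1/T_L'$ is increasing, (\ref{eq:A}) still holds with $(\alpha_*^{-1/2}+2\Delta)^{-2}$ in place of $\alpha_*$. Choose $\Delta$ so that this number exceeds $\alpha_1$, and fix $\alpha_2$ strictly between the two.

Switch the control off after a time close to $1$. Before that time, approximate it in mean square by a positive step control whose values are bounded continuous functions of earlier grid values of $B$. These grid values are in turn continuous functions of those of $Y^u$. We obtain a grid $0=a_0<\dots<a_K<a_{K+1}=1$ and a control that equals $U_k(Y^u_{a_1},\dots,Y^u_{a_{k-1}})>0$ on $[a_{k-1},a_k)$ for $k\leq K$, vanishes after $a_K$, and has $\mP(Y_1^u\leq\Delta)<\epsilon$. The function $1/T_L'$ is positive and continuous on $[0,a_K]$. For a good enough approximation and a fine enough grid, we therefore have
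\[
\alpha_2\int_0^{a_k}\frac{\mE u_x^2}{T_L'(x)}\,dx<\frac1{T_L'(a_{k-1})}=\xi'(t_{k-1}),\qquad k\leq K.
\]
We use the notation (\ref{eq:grid}). Put $\bar U_k\triangleq(\alpha_2\mE U_k^2)^{1/2}$ and $p_k\triangleq\bar U_k(a_k-a_{k-1})/c_k$. By Cauchy--Schwarz, $p_k^2\leq\bar U_k^2\int_{a_{k-1}}^{a_k}1/T_L'$. Hence
\[
b_k\triangleq\xi'(t_{k-1})-\sum_{l<k}p_l^2>p_k^2.
\]

\underline{\textbf{\emph{(ii)}} Choosing the directions:} Let $A_k\triangleq\nabla h_{t_k}(Q_k)$ for $0\leq k<K$. Define recursively, for $1\leq k\leq K$,
\[
R_k\triangleq A_{k-1}-\sum_{l<k}p_lD_l,\qquad D_k\triangleq\frac{p_k}{b_k}R_k,\qquad f_k\triangleq\frac{U_k(V_1,\dots,V_{k-1})}{\bar U_k}\,D_k.
\]
Set $f_{K+1}=0$ and $Q=Q_{K+1}$.

By Lemma \ref{lem:kernel}, the block of $A_k$ or $D_k$ that belongs to one branch has norm $O(d_0^{-1/2})$, and it depends only on that branch. Under $\gamma$, the law of large numbers gives $\langle A_k,A_l\rangle\to\xi'(t_{\min(k,l)})$ in probability. So all inner products among the $A_k$ and $D_k$ have deterministic limits. We compute these limits as if the $A_k$ had exactly the limiting Gram matrix, in which case they have orthogonal increments. Induction gives $\langle R_k,A_{k-1}\rangle=b_k$, and hence
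\begin{equation}\label{eq:gain}
\langle D_k,A_{k-1}\rangle=p_k.
\end{equation}

Next, with $A=A_k-A_{k-1}$, we have $R_{k+1}=(1-p_k^2/b_k)R_k+A$ and $b_{k+1}=(b_k-p_k^2)+|A|^2$. The inequality $\frac{(x+y)(x+y)^T}{s+t}\preceq\frac{xx^T}s+\frac{yy^T}t$, valid for $s,t>0$, gives
\[
D_kD_k^T+\frac{R_{k+1}R_{k+1}^T}{b_{k+1}}\preceq\frac{R_kR_k^T}{b_k}+\frac{AA^T}{|A|^2}.
\]
Sum this over $k<K$, and use $R_1=A_0$, $b_1=|A_0|^2$ and $D_KD_K^T\preceq R_KR_K^T/b_K$. The result is $\sum_kD_kD_k^T\preceq I$. The limiting Gram matrix of the $D_k$ is thus at most $I$.

\underline{\textbf{\emph{(iii)}} Passing to the wide limit:} The law of the scheme has density
\[
\Lambda=\exp\sum_k\Big(\langle f_k,Z_k\rangle-\frac12|f_k|^2\Big)
\]
with respect to $\gamma$, and $\mE_\gamma\Lambda^2\leq\exp(\sum_k\sup|f_k|^2)=O(1)$. This proves the assertion about the density of $Q$.

Under $\gamma$, the pairs $(V_k-V_{k-1},\langle D_k,Z_k\rangle)$ are martingale differences in $k$, where $D_{K+1}=0$. Jointly, they form a sum of $d_0$ iid vectors with third moments $O(d_0^{-3/2})$. They therefore converge to independent Gaussian pairs. By Gaussian integration by parts and (\ref{eq:gain}), the covariance within pair $k\leq K$ is $c_k\mE_\gamma\langle D_k,A_{k-1}\rangle\to c_kp_k$.

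The bound on $\mE_\gamma\Lambda^2$ allows us to pass to the limit in the change of measure. In the limit, it gives $V_k-V_{k-1}$ the conditional mean
\[
c_kp_kU_k/\bar U_k=U_k\,(a_k-a_{k-1})
\]
and leaves its conditional variance equal to $a_k-a_{k-1}$. Under the scheme, $(V_k)_{k\leq K+1}$ thus converges in law to $(Y^u_{a_k})_{k\leq K+1}$. In particular, $h(Q)=V_{K+1}\Rightarrow Y_1^u$, which gives the probability bound. Hoeffding's lemma under $\gamma$ and the bound on $\Lambda$ give uniform integrability, so $\mE e^{-2h(Q)}\to\mE e^{-2Y_1^u}\leq\mE e^{-2B_1}<8$.

Finally, $(\mE\langle f_k,f_l\rangle)_{k,l\leq K}$ converges to the entrywise product of the limiting Gram matrix of the $D_k$ and the matrix $(\mE U_kU_l/\bar U_k\bar U_l)_{k,l}$. The latter is positive semidefinite with diagonal $1/\alpha_2$. By the Schur product theorem, the limit is at most $I/\alpha_2$. The scheme commutes with the symmetries of the tree, and these act transitively on the leaves. Each leaf therefore contributes exactly a $1/N_0$ share of the matrix, and the cost is below $1/(\alpha_1N_0)$ for large $d$.
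\end{proof}

\step{3}{Making errors polynomially rare} We spend the other branches in shrinking groups, each of which votes in favor of the samples currently at risk. The idea goes back to the multi-stage majority algorithm of Kim and Roche \cite{KR}.

\begin{lemma}(Error reduction)\label{lem:boost}
Assume the hypothesis of Theorem \ref{thm:alg}, and let $0<\alpha_1<\alpha_*$ and $0<\eta<\frac12$. For all large $d$, there is a scheme on $\mR^N$ of cost less than $1/((1-\eta)\alpha_1N)$, and there are linear combinations $Q^{(j)}$ of the $Z_k^{(j)}$, such that
\[
\mP(F_L(Q)\neq1)\leq N^{-16},\qquad\mP(|Q^{(j)}|\leq x)\leq C\sqrt x\ \ (x>0),\qquad\mE(Q^{(j)})^4\leq C.
\]
Here $C$ does not depend on $d$ or $j$.
\end{lemma}
\begin{proof}
Take $\Delta$ from Lemma \ref{lem:follow}. Let $i_0$ be a large constant, depending only on $\alpha_1,\eta,\Delta,L$, and let $I=\lceil16\log N\rceil$. For each $i_0\leq i<I$, reserve a group of $d_i=\lceil d/i^6\rceil$ branches. For large $d$ we have $d_i\leq2d/i^6$, so $\sum_id_i\leq\eta d$. Apply Lemma \ref{lem:follow} with $\epsilon=e^{-i_0}$ to the other $d_0\geq(1-\eta)d$ branches.

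Let $W_i$ be $d^{-1/2}$ times the total vote of these $d_0$ branches and of the groups with index below $i$. Let $\mathcal B_i\triangleq\{W_i<1/i\}$. For each group $i$ in turn, add one round to the scheme. In that round, $f^{(j)}=i^8N^{-1/2}\mathbf 1_{\mathcal B_i}$ on the leaves of the group, and $f^{(j)}=0$ elsewhere. For the leaves of the group, $Q^{(j)}$ is the variable $Z^{(j)}$ of this round.

Condition on the earlier rounds. The votes within group $i$ are then independent, and off $\mathcal B_i$ they have mean zero. On $\mathcal B_i$, each branch is shifted along the all-ones direction by a vector of length $i^8/\sqrt d$, which is $o(1)$ uniformly in $i<I$. By symmetry and monotonicity, $\nabla\varphi_0(0)$ points in this direction. Its length is $\sqrt{\xi_d'(0)}\geq(2/\pi)^{L/2}$, and second directional derivatives of $\varphi_0$ are bounded by $\mE|g^2-1|$. On $\mathcal B_i$, the conditional mean of $W_{i+1}-W_i$ is therefore at least $\frac12(2/\pi)^{L/2}i^2\geq i+1$.

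The centered part $\Xi_i$ of $W_{i+1}-W_i$ is conditionally subgaussian with variance proxy $d_i/d\leq2/i^6$. Jensen's inequality gives $\mE e^{-2W_{i_0}}\leq8$, and hence $\mE e^{-2W_i}\leq8e^2$ for all $i$. The event $\mathcal B_{i+1}$ requires $\Xi_i<-1/(i(i+1))$ or $W_i<-i$. Thus
\[
\mP(\mathcal B_{i+1})\leq e^{-i^2/16}+8e^{2-2i}\leq e^{-(i+1)}.
\]
Also $\mP(\mathcal B_{i_0})\leq e^{-i_0}$, provided that $1/i_0\leq\Delta/2$. So $\mP(\mathcal B_i)\leq e^{-i}$ for all $i_0\leq i\leq I$, and $i=I$ gives the error bound.

A leaf of group $i$ is shifted in only one round, at cost at most $i^{16}e^{-i}/N<1/(\alpha_1N)$. Its variable $Q^{(j)}$ is a standard normal plus an independent bounded shift, so the last two bounds hold for it. For the other leaves, they follow from Cauchy--Schwarz and the density bound in Lemma \ref{lem:follow}.
\end{proof}

\step{4}{Removing the remaining errors} What remains is one convex problem per leaf. We use Gordon's comparison inequality \cite{Gor}, which also underlies RDT, in the following form \cite{TOH}. Let $A$ be a standard normal matrix, let $\g,\g'$ be independent standard normal vectors, let $\lambda$ and $\w$ range over compact sets, and let $\Psi$ be continuous. Then
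\begin{equation}\label{eq:gordon}
\mP\Big(\min_\lambda\max_\w\,[\lambda^TA\w+\Psi(\lambda,\w)]<x\Big)\leq2\,\mP\Big(\min_\lambda\max_\w\,[|\w|\langle\g,\lambda\rangle+|\lambda|\langle\g',\w\rangle+\Psi(\lambda,\w)]\leq x\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $\alpha<\alpha_*$. Choose $\alpha_1<\alpha_*$ and $\eta\in(0,\frac12)$ with $\alpha<(1-\eta)^2\alpha_1$. Set aside $\delta_1=\lfloor\eta\delta\rfloor$ columns of every $X^{(j)}$. On the other columns, Lemma \ref{lem:steer} with $\rho=(1-\eta)/(\alpha N)$ realizes the scheme of Lemma \ref{lem:boost}. This gives partial weights $\hat\z^{(j)}$ whose preactivations $\hat Q(\mu)\in\mR^N$ are close, in empirical mean square, to iid copies of $Q$.

We next fix target signs. If $\hat Q(\mu)$ has no zero coordinate and $F_L(\hat Q(\mu))=1$, let $\varsigma(\mu)=\sign(\hat Q(\mu))$. Otherwise let $\varsigma(\mu)=(1,\dots,1)$. In both cases $F_L(\varsigma(\mu))=1$, so it suffices to realize these signs at every leaf.

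Fix $j$ and put $\bb_\mu=\varsigma^{(j)}(\mu)\hat Q^{(j)}(\mu)$. Let $A\in\mR^{m\times\delta_1}$ consist of the columns set aside, with row $\mu$ multiplied by $\varsigma^{(j)}(\mu)$. It is a standard normal matrix independent of $\bb$. Let $r=N^{-3}$. By Lemma \ref{lem:boost}, $\frac1m|(\bb+r\g)_-|^2$ converges in probability to a number not exceeding
\[
\mE(|Q^{(j)}|+rg)_-^2+\mE\big[(Q^{(j)}+rg)^2\mathbf 1_{F_L(Q)\neq1}\big]=O(r^{5/2}+N^{-8})=O(r^2N^{-3/2}).
\]
Since $\delta_1/m\to\eta/(\alpha N)$, for large $d$ we have $|(\bb+r\g)_-|\leq\frac r2\sqrt{\delta_1}$ with high probability.

Apply (\ref{eq:gordon}) conditionally on $\bb$, with $\lambda\geq0$, $|\lambda|=1$, $|\w|=r$ and $\Psi=\langle\lambda,\bb\rangle$. The min-max on the right is at least $r|\g'|-|(\bb+r\g)_-|$. Hence, with high probability,
\[
\max_{|\w|\leq r}\langle\lambda,\bb+A\w\rangle\geq\frac r3\sqrt{\delta_1}\,|\lambda|\qquad\mbox{for all }\lambda\geq0.
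\]
On the probability simplex $|\lambda|\geq m^{-1/2}$. By the minimax theorem, some $\w$ with $|\w|\leq r$ has $\min_\mu(\bb+A\w)_\mu\geq\frac r3\sqrt{\delta_1/m}$.

The rows of $[\bb\ A]$ thus have norms $O(\sqrt n)$ and lie in a half-space with a margin bounded below independently of $n$. By the perceptron convergence theorem \cite{Nov}, $O(n)$ updates, each costing $O(n^2)$ operations, find $(w_0,\w)$ with $w_0\bb+A\w>0$. After normalization, the weight vector $(w_0\hat\z^{(j)},\w)$ realizes all target signs of leaf $j$. A union bound over the $N$ leaves finishes the proof.
\end{proof}

\section{Matching the two bounds}\label{sec:match}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In view of Lemma \ref{lem:control} and Theorem \ref{thm:upper}, only the lower bounds on $\calg$ remain. Let $0<\beta<\kappa_L$, and let $u$ be a control as in (\ref{eq:kappa}).

\underline{\textbf{\emph{(i)}} Half of the capacity at every depth:} The budget reads $2^L\beta\,\mE u_x^2/T_L'(x)\leq1/(1-T_L(x))$. Let $T_0$ be the identity and $\phi=\frac\pi2T_{L-1}(a)$. Since $T_{L-1}'$ is nonincreasing,
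\[
\int_0^a\frac{dx}{1-T_L(x)}\leq\frac1{T_{L-1}'(a)}\int_0^{T_{L-1}(a)}\frac{dy}{1-\sigma(y)}=\frac{1+\sin\phi-\cos\phi}{T_L'(a)}\leq\frac2{T_L'(a)}.
\]
So (\ref{eq:A}) holds with $\alpha_*=2^{L-1}\beta$.

\underline{\textbf{\emph{(ii)}} Large depth:} Let $\epsilon=(3/4)^{L/2}$. We may assume $\epsilon<1/18$. The concave function $\sigma$ lies above the broken line through $(0,0)$, $(\frac13,\frac12)$ and $(1,1)$. This gives $\frac{\sigma(a)}{1-\sigma(a)}\geq\frac43\cdot\frac a{1-a}$, and hence $1-T_l(a)\leq(3/4)^l/a$. From $T_L'=\prod_{l=1}^L\frac\pi2\sqrt{1-T_l^2}$ and $s_l\geq s_L$ for $l\leq L$, we get
\[
-\frac{T_L''}{T_L'}=\sum_{l=1}^L\frac{T_l}{1+T_l}\,2^ls_l\geq s_L\sum_{l=1}^L2^{l-1}T_l\geq2^Ls_L\Big(1-\frac{3\epsilon^2}{2a}\Big).
\]
For $a\geq\epsilon$, the right side is at least $(1-2\epsilon)2^Ls_L$.

We postpone the part of the control that acts before time $\epsilon$. Namely, set
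\[
\tilde u_a\triangleq u_a\mathbf 1_{a>\epsilon}+4\cdot\mathbf 1_{a\in[\frac12,\frac34]}\int_0^\epsilon u_x\,dx.
\]
Then $Y_1^{\tilde u}=Y_1^u\geq0$. We have $s_L\leq2$ on $[0,\epsilon]$ and $s_L\geq\frac12$ on $[\frac12,\frac34]$, so $\beta\mE\tilde u_a^2\leq(1+8\epsilon)^2s_L(a)$. For $\alpha_*=(1-18\epsilon)2^L\beta$, it follows that $\alpha_*\mE\tilde u_a^2\leq-T_L''/T_L'$ for almost every $a$. Dividing by $T_L'$ and integrating gives (\ref{eq:A}).

Applying Theorem \ref{thm:alg} in (i) and (ii), and letting $\beta\uparrow\kappa_L$, proves (\ref{eq:main}).

\underline{\textbf{\emph{(iii)}} One hidden layer:} For $L=1$, condition (\ref{eq:A}) reads
\[
\alpha_*\int_0^a\mE u_x^2\,\sec\frac{\pi x}2\,dx\leq\sec\frac{\pi a}2.
\]
Let $\alpha_*=3.5$, and use the construction (\ref{eq:explicit}) with $u_a=\sqrt{\pi/\alpha_*}\cos\frac{\pi a}2$ on $[0,\frac12]$. On this interval the condition becomes $\sin\pi a\leq1$. We have $p=\sqrt{2/(\pi\alpha_*)}\in(0.42,0.43)$, so $v=\frac12$ is admissible.

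For $a\geq\frac12$ it suffices that $\alpha_*\mE u_a^2\leq\frac\pi2\tan\frac{\pi a}2$. By (\ref{eq:explicit}), this follows from
\[
3.5\,\frac{(13-2\tau)^2}{648}\leq\frac{\pi\tau}2\cot\frac{\pi\tau}2,\qquad0<\tau\leq\frac12.
\]
The left side is convex and the right side is concave, so only the endpoints need checking. As $\tau\to0$ the two sides tend to $0.912\ldots$ and $1$. At $\tau=\frac12$ they equal $\frac79$ and $\frac\pi4$. Theorem \ref{thm:alg} gives $\calg(1)\geq3.5$.
\end{proof}

\section{Conclusion}

We determined the leading order memory capacity of wide multilayer sign TCMs as the depth grows, namely $\kappa2^L$ labels per weight, and showed that it is attained in polynomial time. The benefit of assembling perceptrons into a tree, which the upper bounds of \cite{StoRDT,StoLift} suggested, is thus established. It is present with one hidden layer and grows exponentially with the depth.

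Several questions are not settled here. At a fixed depth the two sides of (\ref{eq:main}) do not coincide, so we do not decide whether $\calg(1)=c(1)$. We do not quantify how large $d$ must be in terms of $L$. The constant $\kappa$ is characterized exactly by (\ref{eq:kappa}), but the numerical bounds $2\leq\kappa<6$ come from simple test processes and have not been optimized.

\begin{thebibliography}{99}\small
\bibitem{ABM} L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Math. Stat. Learn.}, 2, 2019.
\bibitem{AMZ} B. L. Annesi, E. M. Malatesta, and F. Zamponi. Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks. arXiv:2410.06717.
\bibitem{AAV} A. R. Asadi, E. Abbe, and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem{AC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.}, 335, 2015.
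\bibitem{BV} P. Baldi and R. Vershynin. The capacity of feedforward neural networks. arXiv:1901.00434.
\bibitem{BHS} E. Barkai, D. Hansel, and H. Sompolinsky. Broken symmetries in multilayered perceptrons. \emph{Phys. Rev. A}, 45, 1992.
\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.
\bibitem{Chen} H.-B. Chen. FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032.
\bibitem{Cover} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, EC-14, 1965.
\bibitem{ES} A. El Alaoui and M. Sellke. Algorithmic pure states for the negative spherical perceptron. \emph{J. Stat. Phys.}, 189, 2022.
\bibitem{EKTVZ} A. Engel, H. M. K\"ohler, F. Tschepke, H. Vollmayr, and A. Zippelius. Storage capacity and learning algorithms for two-layer neural networks. \emph{Phys. Rev. A}, 45, 1992.
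\bibitem{FJLN} C. Fiedler, J. Jackson, D. Lacker, and J. Niles-Weed. The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.
\bibitem{Gor} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.
\bibitem{HSS} B. Huang, M. Sellke, and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
\bibitem{JL} S. Jo and T. Lee. The exact online threshold for the asymmetric binary perceptron. arXiv:2609.02124.
\bibitem{Kar} S. Karlin. \emph{Total Positivity, Vol. I}. Stanford University Press, 1968.
\bibitem{KR} J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. Syst. Sci.}, 56, 1998.
\bibitem{Lop} P. Lopatto. Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756.
\bibitem{MD} G. J. Mitchison and R. M. Durbin. Bounds on the learning capacity of some multi-layer networks. \emph{Biol. Cybern.}, 60, 1989.
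\bibitem{MZ} R. Monasson and R. Zecchina. Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks. \emph{Phys. Rev. Lett.}, 75, 1995.
\bibitem{Mon} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
\bibitem{MS} A. Montanari and E. Subag. Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions. arXiv:2306.13326.
\bibitem{MZh} A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
\bibitem{Nov} A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Proc. Symp. Math. Theory of Automata}, 1962.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OAI} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.
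\bibitem{StoRDT} M. Stojnic. Capacity of the treelike sign perceptrons neural networks with one hidden layer -- RDT based upper bounds. arXiv:2312.08244.
\bibitem{StoLift} M. Stojnic. Lifted RDT based capacity analysis of the 1-hidden layer treelike sign perceptrons neural networks. arXiv:2312.08257.
\bibitem{StoWide} M. Stojnic. Exact capacity of the wide hidden layer treelike neural networks with generic activations. arXiv:2402.05719.
\bibitem{Sub} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 74, 2021.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{Ver} R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938.
\bibitem{ZP} J. A. Zavatone-Veth and C. Pehlevan. Activation function dependence of the storage capacity of treelike neural networks. arXiv:2007.11136.
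\end{thebibliography}

\end{document}
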